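\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{One-Bit Compressed Sensing by Sign Truncated Matching Pursuit:
Sharp Thresholds and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign truncated matching pursuit (STrMP) algorithm of Liu, Gong and Xu is
analyzed from its first step to its last. They proved that about $\pi s\log n$
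Gaussian sign measurements place the first chosen index in the support of an
$s$-sparse signal in $\R^n$. We show that the worst-case threshold for this
event is $\pi s(\sqrt{\log(n-s)}-\sqrt{\log s})^2$. For signals with entries of
equal magnitude, $\pi s\log n$ is the exact threshold for \emph{every} chosen
index to be correct. For a general fixed signal, STrMP has error
$O(s\log n/m)$ from $m$ measurements. Above an explicit sample size the error is
$O(s/m)$, as if the support were known. After one correction step, the support
of a unit signal with smallest nonzero magnitude $x_{\min}$ is found from
$O(\sqrt s\log n/x_{\min})$ measurements. For Gaussian matrices and
$2\le s\le n^{1-c}$, this order is optimal among all decoders.
\end{abstract}

\section{Introduction}

Compressed sensing recovers a vector $\hat x\in\R^n$ with $s\ll n$ nonzero
entries from a short vector $A\hat x\in\R^m$. Greedy decoders build the support
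one index at a time, so the basic question about them is how large $m$ must be
for these choices to be correct. For orthogonal matching pursuit (OMP) with a
Gaussian matrix, $O(s\log n)$ measurements suffice for a fixed signal \cite{TG},
and asymptotically the constant can be taken to be $2$ \cite{FlR}. This paper
studies the same question when only the signs of the measurements are kept.

\subsection{One-Bit Compressed Sensing}
In the model of Boufounos and Baraniuk \cite{BB}, the data are
\[
y=\sign(A\hat x)\in\{-1,1\}^m .
\]
The scale of $\hat x$ cannot be observed, so we assume $\|\hat x\|_2=1$.
Throughout, $A$ has independent standard normal entries, and $\hat x$ is a fixed
vector with support $S$, where $1\le |S|=s<n$. A nonzero vector $x$ is
\emph{consistent} if $\diag(y)Ax\ge0$. An index is \emph{correct} if it lies in
$S$. The signal is \emph{flat} if all its nonzero entries equal $\pm1/\sqrt s$.

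\subsection{Previous Work}
Liu, Gong and Xu \cite{LGX} introduced STrMP as a one-bit analogue of OMP. Its
first index is $j_0=\argmax_j|(A^\top y)_j|$. Their Theorem 2 states that $j_0$
is correct with probability at least $1-2e\exp(-c\epsilon^2)$ if
\begin{equation}\label{eq:LGX}
m\ge\frac\pi2\,s\left(\epsilon+\sqrt{\epsilon^2+2\log(n-s)}\right)^2 .
\end{equation}
The theorem does not cover the later indices or the output, and the convergence
of STrMP was left open. We know of no later analysis of it.

More is known about other decoders. Every consistent $s$-sparse unit vector has
error $O(\frac sm\log\frac{mn}s)$ \cite{JLBB}. Normalized binary iterative hard
thresholding (BIHT) attains the error $s/m$ up to logarithmic factors in $n/s$
and $m/s$, uniformly over all signals. This is due to Matsumoto and Mazumdar
\cite{MM} and was extended in \cite{CY,CM}. The fixed-signal bound of \cite{CM}
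also carries logarithmic factors. When $S$ is known, the rate $O(s/m)$ follows
from a theorem of Long \cite{Long}. When $S$ is unknown, Zhu and Gu \cite{ZG}
removed the factor $\log n$ for signals with large entries, but at the slower
rate $\sqrt{s/m}$.

Put $x_{\min}=\min_{j\in S}|\hat x_j|$. Thresholding $A^\top y$ finds $S$ from
$O(\log n/x_{\min}^2)$ measurements, by the entrywise bound in \cite{ZYJ,Shen}.
For binary signals this is $O(s\log n)$, which is essentially optimal
\cite{MS}. One can also make the Euclidean error smaller than $x_{\min}$, as in
\cite{BBCS}, at a cost of order $s\log n/x_{\min}$ up to further logarithms.
These are the best bounds we know for Gaussian matrices.

\subsection{Our Contribution}
Let $\tau_\ell$ be the Euclidean norm of the $\ell$ nonzero entries of $\hat x$
that are smallest in magnitude, and set
\[
\Gamma=\max_{1\le\ell\le s}\frac{\ell}{\tau_\ell},
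\qquad\text{so that}\qquad s\le\Gamma\le\frac{\sqrt s}{x_{\min}} .
\]
We first replace \eqref{eq:LGX} by a sharp condition (Theorem \ref{th:first}).
Our main result, Theorem \ref{th:main}, then extends the guarantee to the whole
run. In particular, if $m\ge C\Gamma\log n$, then STrMP chooses only correct
indices and returns a consistent vector with error $O(s/m)$. For flat signals
the exact threshold for choosing only correct indices is $\pi s\log n$
(Theorem \ref{th:flat}). Finally, we determine the order of the number of
Gaussian measurements needed for exact support recovery
(Theorem \ref{th:support}). If $x_{\min}=1/(R\sqrt s)$, we need $O(Rs\log n)$
measurements, while the bounds above need $\min\{R^2s,Rs^{3/2}\}\log n$.

Several ideas come from earlier work. The comparison with a run restricted to
$S$ is due to Tropp and Gilbert \cite{TG}. Fletcher and Rangan \cite{FlR}
improved the constant for OMP by avoiding a union bound over iterations; we use
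a projection inequality where they use Brownian motion. The boundary in
Theorem \ref{th:first} corresponds to that of the maximum test for sparse normal
means \cite{DJ}. The lower bound in Theorem \ref{th:support} reveals part of the
support to the decoder, a standard device (see \cite{SC}).

\subsection{Terminology and Organization}
We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and
$\R^T$ for the vectors supported in $T\subset[n]=\{1,\dots,n\}$. For a matrix
$B$, $B_j$ is its $j$th column and $B_T$ consists of the columns in $T$. The
letters $c,C$ denote positive absolute constants that may change from line to
line. Put
\[
B=\diag(y)A,\qquad \gamma=B\hat x=|A\hat x|,\qquad r(x)=\max\{-Bx,0\},
\]
with entrywise operations. Thus a nonzero $x$ is consistent exactly when
$r(x)=0$.

Section 2 states the results on STrMP, Section 3 treats exact support recovery,
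and Section 4 concludes. The theorems are proved in Appendix A and the lemmas in
Appendix B.

\section{STrMP Algorithm}

We begin with the first index. Let $\Delta=\sqrt{2\log(n-s)}-\sqrt{2\log s}$.

\begin{theorem}\label{th:first}
Suppose that $s\le n/2$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] If $m\ge\frac\pi2s(\Delta+\epsilon)^2$, then
$\PP\{j_0\in S\}\ge1-2\exp(-c\epsilon^2)$.
\item[(ii)] If $\hat x$ is flat, $\epsilon\le\Delta$ and
$m\le\frac\pi2s(\Delta-\epsilon)^2$, then $\PP\{j_0\in S\}\le2\exp(-c\epsilon^2)$.
\end{itemize}
\end{theorem}

The condition in (i) is always weaker than \eqref{eq:LGX}. For $s=n^b$ with
$0<b<1$, the leading term is multiplied by $(1-\sqrt b)^2$.

In \cite{LGX}, the coordinate $x_{j_0}$ is eliminated through the constraint
$y^\top Ax=c_0$. We keep this coordinate, which gives Algorithm 1.
Lemma \ref{lem:dual} shows that the two forms choose the same indices. We assume
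that the subproblems are solved exactly, and we take the residual tolerance to
zero. Any minimizer may be used in the update, and ties between indices go to
the smallest one. As in the pseudocode of \cite{LGX}, at most $s+1$ indices are
chosen.

\begin{algorithm}[htb]
\caption{STrMP \cite{LGX}, in the original coordinates}
\begin{algorithmic}[1]
\REQUIRE $A$, $y$, $s$, $c_0>0$. Set $T_0=\emptyset$ and $w^0=\one$.
\FOR{$k=1,2,\dots$}
\STATE \textbf{Identify:} $T_k=T_{k-1}\cup\{\argmax_j|B_j^\top w^{k-1}|\}$
\STATE \textbf{Update:}
$x^k\in\argmin\{\|r(x)\|^2:\ x\in\R^{T_k},\ \one^\top Bx=c_0\}$
\STATE \textbf{Stop} and return $x^\sharp=x^k/\|x^k\|$ if $r(x^k)=0$ or $k=s+1$
\STATE $v^k=c_0\,r(x^k)/\|r(x^k)\|^2$, \quad $w^k=\one+v^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem has one condition for each number $\ell$ of correct indices
that remain to be chosen. Put $\phi(t)=\max\{t^2,t/3\}$.

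\begin{theorem}\label{th:main}
For each $\eta\in(0,1]$ there is a constant $K=K(\eta)$ with the following
property. Let $u\ge1$ and $L=\log n+u$. Call $\ell\in[s]$ \emph{safe} if
\begin{equation}\label{eq:safe}
K\ell L\le s\qquad\text{or}\qquad
m\ge(1+\eta)\frac{\pi\ell L}{\phi(\tau_\ell)}+K\,\frac{s+u}{\tau_\ell}.
\end{equation}
Let $\ell_*$ be the largest $\ell$ that is not safe, with $\ell_*=0$ if all are
safe. Then the following hold with probability at least $1-Ce^{-u}$.
\begin{itemize}
\item[(i)] No incorrect index occurs among the first $s-\ell_*$ choices of
STrMP. If $\ell_*=0$, then all chosen indices are correct and $x^\sharp$ is
consistent.
\item[(ii)] The output satisfies
\[
\|x^\sharp-\hat x\|\le CK\,\frac{s+u+\ell_*L}{m}.
\]
\end{itemize}
\end{theorem}

Since $\tau_s=1$, the case $\ell=s$ of \eqref{eq:safe} has the leading term of
\eqref{eq:LGX}, up to the factor $1+\eta$. For flat signals the later choices
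cost no more, and the constant $\pi$ cannot be lowered.

\begin{theorem}\label{th:flat}
Let $n\to\infty$ with $1\le s\le n/2$ and $m/(s\log n)\to a\in(0,\infty)$.
Suppose that $\hat x$ is flat. Then the probability that STrMP chooses only
correct indices tends to $1$ if $a>\pi$, and to $0$ if $a<\pi$.
\end{theorem}

\begin{remark}\label{rem:gamma}
Take $\eta=1$. Since $\ell_*\le s$, every signal is recovered with error at most
$CsL/m$. If $m\ge C\Gamma L$, then $\ell_*=0$, because
$\phi(\tau_\ell)\ge\tau_\ell/3$ and $s+u\le(K+1)\ell L$ whenever $K\ell L>s$.
The error is then at most $C(s+u)/m$, which is the rate of \cite{Long} for a
known support.
\end{remark}

\begin{remark}
The first alternative in \eqref{eq:safe} does not involve the magnitudes of the
entries. So $\ell_*=0$ is possible even when some entries are arbitrarily small.
STrMP may then reach consistency, and stop, before it has chosen all of $S$.
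\end{remark}

\section{STrMP with a Correction Step}

To find all of $S$, we add one gradient step of the kind used in BIHT
\cite{JLBB,MM}, computed from new measurements. Let $A'$ be an independent copy
of $A$, let $y'=\sign(A'\hat x)$, and set
\[
\tilde x=x^\sharp+\sqrt{\frac\pi2}\,\frac1m\,
A'^\top\bigl(y'-\sign(A'x^\sharp)\bigr).
\]
This uses $2m$ nonadaptive Gaussian measurements in total.

\begin{theorem}\label{th:support}
Let $u\ge1$ and $L=\log n+u$.
\begin{itemize}
\item[(i)] If $m\ge C(\Gamma L+\sqrt{sL}/x_{\min})$, then with probability at
least $1-Ce^{-u}$ the $s$ largest entries of $|\tilde x|$ are those indexed by
$S$.
\item[(ii)] Let $n\ge16s$. Suppose that a decoder finds the support of each
coordinate permutation of $\hat x$ from $m$ Gaussian sign measurements, with
probability at least $1/2$. Then $m\ge c\,\Gamma\log(n/s)$.
\end{itemize}
\end{theorem}

Consider the class of signals with $x_{\min}\ge\mu$, where $s\ge2$ and
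$0<\mu\le1/\sqrt s$. By (i), $O(\sqrt s\log n/\mu)$ measurements suffice. A
signal with $s-1$ entries equal to $\mu$ has $\Gamma\ge\sqrt{s-1}/\mu$, so by
(ii), $c\sqrt s\log(n/s)/\mu$ measurements are necessary. The two orders agree
when $s\le n^{1-c}$.

\section{Conclusion}

We have located the thresholds for the first choice of STrMP and, for flat
signals, for all of its choices. We have also bounded its error for every sparse
signal, which answers the convergence question of \cite{LGX} in the setting of
their Theorem 2. Like that theorem, and unlike \cite{MM,CY}, our results concern
a signal fixed before $A$ is drawn. Our upper bounds contain $\log n$ and not
$\log(n/s)$, which matters when $s=n^{1-o(1)}$. Noisy measurements and the
variant STrMP-$l_1$ of \cite{LGX} are not treated.

\appendix
\section{Proofs of Theorems 1--4}

The matrix $A(I-\hat x\hat x^\top)$ is independent of $A\hat x$, and its law is
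unchanged by sign changes of rows. Hence we may write
\begin{equation}\label{eq:dec}
B=\gamma\hat x^\top+G(I-\hat x\hat x^\top),
\end{equation}
where $G$ is a standard Gaussian matrix independent of $\gamma$. In particular,
the columns $B_j$, $j\notin S$, are independent standard Gaussian vectors that
are independent of $B_S$.

We use the following standard facts (see \cite{BLM}). A $1$-Lipschitz function
of a standard Gaussian vector deviates from its mean by more than $t$ with
probability at most $2e^{-t^2/2}$. For independent standard normals
$Z_1,\dots,Z_k$, we have $\PP\{|Z_1|>t\}\le e^{-t^2/2}$, and both $\E\max Z_i$
and $\E\max|Z_i|$ equal $\sqrt{2\log k}+O(1)$. If $X_1,\dots,X_m$ are i.i.d.\
and $\E|X_1|^p\le p!\,C^ph$ for all integers $p\ge1$, then Bernstein's
inequality gives
\begin{equation}\label{eq:bern}
\PP\Bigl\{\Bigl|\frac1m\sum_iX_i-\E X_1\Bigr|>
C'\Bigl(\sqrt{\frac{ht}m}+\frac tm\Bigr)\Bigr\}\le2e^{-t}.
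\end{equation}

\begin{proof}[Proof of Theorem \ref{th:first}]
After decreasing $c$, it suffices to obtain exceptional probabilities
$C\exp(-c\epsilon^2)$ for $\epsilon$ above a large absolute constant. By
\eqref{eq:dec},
\[
\frac{A^\top y}{\sqrt m}=\alpha\hat x+Z,\qquad
Z=\frac{G^\top\one}{\sqrt m}\sim N(0,I_n),\qquad
\alpha=\frac{\|A\hat x\|_1}{\sqrt m}-\ip{Z,\hat x}.
\]
Put $Y=\sqrt{2m/\pi}\,\hat x+Z$ and $\mu=\sqrt{2m/(\pi s)}$. Outside an event of
probability $C\exp(-c\epsilon^2)$, we have $|\alpha-\sqrt{2m/\pi}|\le\epsilon/8$,
and both $\max_{j\in S}|Y_j|$ and $\max_{j\notin S}|Y_j|$ are within
$\epsilon/8$ of their means. The second mean is $\sqrt{2\log(n-s)}+O(1)$. We
claim that
\begin{equation}\label{eq:mean}
\E\max_{j\in S}|Y_j|\ge\mu+\sqrt{2\log s}-C .
\end{equation}
In case (i) we have $\mu\ge\Delta+\epsilon$, so the first mean exceeds the
second by at least $\epsilon-C>\epsilon/2$, and $j_0\in S$. In case (ii) the
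triangle inequality bounds the first mean by $\mu+\sqrt{2\log s}+C$. Since
$\mu\le\Delta-\epsilon$, the same comparison gives $j_0\notin S$.

It remains to prove \eqref{eq:mean}. Let $\mu_1\ge\dots\ge\mu_s$ be the numbers
$\sqrt{2m/\pi}\,|\hat x_j|$, $j\in S$. Their root mean square is $\mu$. Put
$M=\max_k(\mu_k+\sqrt{2\log k})\ge\sqrt{2\log s}$. Considering the $k$ largest
entries for each $k$ shows that $\E\max_{j\in S}|Y_j|\ge M-C$. Also
\[
\mu_k\le M-\sqrt{2\log k}\le(M-\sqrt{2\log s})+\sqrt{2\log(s/k)} .
\]
Take root mean squares and use $\sum_{k\le s}\log(s/k)\le s$. This gives
$\mu\le M-\sqrt{2\log s}+\sqrt2$, and \eqref{eq:mean} follows.
\end{proof}

Theorem \ref{th:main} rests on four lemmas. By \emph{step $k$} we mean the
choice of the $(k+1)$th index from $w^k$. The first lemma is deterministic. Put
$v^0=0$ and
\[
J(p)=2\cdot\one^\top Bp-\|r(p)\|^2 .
\]

\begin{lemma}\label{lem:dual}
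At each step $k$ the following hold.
\begin{itemize}
\item[(a)] $B_{T_k}^\top w^k=0$. For $k\ge1$, the proxy in the match step of
\cite{LGX} is a nonzero multiple of $(B_j^\top w^k)_{j\ne j_0}$.
\item[(b)] There is a maximizer $p^k$ of $J$ on $\R^{T_k}$ with $r(p^k)=v^k$ and
$J(p^k)=\|v^k\|^2$.
\item[(c)] If $v\ge0$ and $B_{T_k}^\top(\one+v)=0$, then
$\|v-v^k\|^2\le\|v\|^2-\|v^k\|^2$. In particular, $v^k$ is determined by
$B_{T_k}$, and the inequality applies to $v=v^l$ for $l\ge k$.
\end{itemize}
\end{lemma}

Let $D(\theta)=\theta-\sin\theta\cos\theta$. Then
$c\theta^3\le D(\theta)\le\frac23\theta^3$ on $[0,\pi]$. Define
\[
\beta(x)=\frac{\one^\top Bx}m,\quad
F_0(x)=\frac{\ip{r(x),\one}}m,\quad
F_1(x)=\frac{\ip{r(x),\gamma}}m,\quad
F_2(x)=\frac{\|r(x)\|^2}m .
\]

\begin{lemma}\label{lem:conc}
For each $\zeta\in(0,1)$ there is $C_\zeta\ge1$ with the following property. Fix
$U\supset S$ and $u\ge1$, and suppose that $t_0:=C_\zeta(|U|+u)/m\le1$. With
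probability at least $1-e^{-u}$, every unit vector $x\in\R^U$ satisfies
\begin{align*}
\bigl|\beta(x)-\sqrt{2/\pi}\cos\theta\bigr|&\le\zeta, &
\bigl|F_0(x)-(1-\cos\theta)/\sqrt{2\pi}\bigr|&\le\zeta t^2,\\
\bigl|F_1(x)-(\sin\theta-\theta\cos\theta)/\pi\bigr|&\le\zeta t^3, &
\bigl|F_2(x)-D(\theta)/\pi\bigr|&\le\zeta t^3,
\end{align*}
where $\theta$ is the angle between $x$ and $\hat x$, and $t=\max\{\theta,t_0\}$.
\end{lemma}

Put $\psi(t)=2\phi(t)$ for $t\le1/3$, and $\psi(t)=\phi(t)$ for $t>1/3$.

\begin{lemma}\label{lem:large}
Let $\zeta$ be below a small absolute constant, and assume the event of
Lemma \ref{lem:conc}. Let $x\in\R^U$ be a unit vector with $\beta(x)>0$. Then
$\theta\le2\pi/3$. If also $\theta\ge t_0$, then $F_2(x)\ge c\theta^3$, and the
vectors $v=\beta(x)r(x)/F_2(x)$ and $w=\one+v$ satisfy
\[
\|v\|^2\le\frac{Cm}{\theta^3},\qquad
\frac{\ip{w,\gamma}^2}{\|w\|^2\sin^2\theta}\ge
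(1-C\zeta)\,\frac{2m}\pi\,\psi(\sin\theta).
\]
\end{lemma}

For $x=x^k/\|x^k\|$, the vectors $v$ and $w$ are $v^k$ and $w^k$. The last lemma
covers the angles below $t_0$, where Lemma \ref{lem:conc} gives no relative
accuracy.

\begin{lemma}\label{lem:small}
Let $s\ge5$. With probability at least $1-2e^{-s/128}$, every $w\ge0$ with
$\ip{w,\gamma}\le\frac{s^{3/2}}{256m}\|w\|$ satisfies
$\|B_S^\top w\|\ge\frac{\sqrt s}8\|w\|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\zeta=c\eta$ with $c$ small, and then take $K\ge\max\{128,C_\zeta\}$ large
in terms of $\zeta$. Put $t_0=C_\zeta(s+u)/m$. If $t_0>1$, then $\ell_*=s$ and
both assertions are trivial. So let $t_0\le1$, and assume the event of
Lemma \ref{lem:conc} for $U=S$. If $KL\le s$, assume also the event of
Lemma \ref{lem:small}, which then fails with probability at most $2e^{-u}$.

Consider the \emph{restricted run}, in which the identify step maximizes only
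over $j\in S$. Its sets $T_k$ and vectors $w^k$ are functions of $B_S$. Since
$\ip{B_S^\top w^k,\hat x_S}=\ip{w^k,\gamma}>0$, Lemma \ref{lem:dual}(a) shows
that each step adds a new index. The run ends with zero residual, at the latest
when $T_k=S$. The true run agrees with it until an incorrect index is chosen.

At step $k$ of the restricted run, let $\theta_k$ be the angle between $x^k$ and
$\hat x$, with $\theta_0=\pi/2$. Put $\ell=s-k$, $\sigma=\sin\theta_k$ and
\[
M_k=\max_{j\in S}\frac{|B_j^\top w^k|}{\|w^k\|},\qquad
N_k=\max_{j\notin S}\frac{|B_j^\top w^k|}{\|w^k\|}.
\]
For $k\ge1$, $\sigma$ is the distance from $\hat x$ to a line in $\R^{T_k}$.
Hence, for all $k$,
\begin{equation}\label{eq:tau}
\tau_\ell\le\|\hat x_{S\setminus T_k}\|\le\sigma .
\end{equation}
We claim that, outside a further event of probability $3e^{-u}$, we have
$M_k>N_k$ at every step for which
\begin{equation}\label{eq:claim}
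K\ell L\le s\qquad\text{or}\qquad
m\ge(1+\eta)\frac{\pi\ell L}{\phi(\sigma)}+K\,\frac{s+u}\sigma .
\end{equation}
By \eqref{eq:tau}, every safe $\ell$ satisfies \eqref{eq:claim}. So the claim
gives (i).

\emph{Proof of (ii) from the claim.} Put $t_1=2K(s+u+\ell_*L)/m$. We may assume
$t_1\le1/2$. Let $\theta^\sharp$ be the angle between $x^\sharp$ and $\hat x$,
which is at least $\|x^\sharp-\hat x\|$. If no incorrect index is chosen, then
$F_2(x^\sharp)=0$, and Lemma \ref{lem:large} gives $\theta^\sharp<t_0\le t_1$.

Otherwise, let the first incorrect index be chosen at step $k$. Then
\eqref{eq:claim} fails, so $1\le\ell\le\ell_*$. Since $\phi(\sigma)\ge\sigma/3$,
we also get
\[
\sigma\le\frac{6\pi\ell L+K(s+u)}m\le\frac{t_1}2 .
\]
Thus $k\ge1$, and $\theta_k\le t_1$ because $\theta_k\le2\pi/3$. At most
$s+1-k\le2\ell_*$ incorrect indices are chosen in all. Apply
Lemma \ref{lem:conc} to each of the at most $n^{2\ell_*}$ sets $U\supset S$ with
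$1\le|U\setminus S|\le2\ell_*$, with $u+2\ell_*\log n$ in place of $u$. The
total failure probability is at most $e^{-u}$, and each threshold in that lemma
is at most $t_1$. The minimum in the update step does not increase along the
run, and $F_2/\beta^2$ is invariant under positive scaling. Therefore
\[
\frac{F_2(x^\sharp)}{\beta(x^\sharp)^2}\le
\frac{F_2(x^k)}{\beta(x^k)^2}\le Ct_1^3 .
\]
Here $0<\beta(x^\sharp)\le1$, and $F_2(x^\sharp)\ge c(\theta^\sharp)^3$ if
$\theta^\sharp\ge t_1$. Hence $\theta^\sharp\le Ct_1$, which is (ii).

It remains to prove the claim.

\emph{Upper bounds for $N_k$.} Condition on $B_S$. There are at most $n^2$ pairs
$(j,k)$, so except with probability $e^{-u}$,
\begin{equation}\label{eq:crude}
N_k^2\le4L\qquad\text{for all }k.
\end{equation}
We need a better constant at large angles. By Lemma \ref{lem:large}, there is an
absolute constant $C_1$ such that $\|v^k\|^2\le C_1m$ whenever $\theta_k\ge t_0$
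and $\sigma>1/3$. Group the steps with $\|v^k\|^2\le C_1m$ by the value of
$\lfloor\|v^k\|^2/(\zeta^2m)\rfloor$. There are at most $q=1+C_1/\zeta^2$
groups, and they depend only on $B_S$. Let $k'$ be the first step in the group of
$k$. By Lemma \ref{lem:dual}(c) and $w^k\ge\one$,
\[
\|w^k-w^{k'}\|\le\zeta\sqrt m\le\zeta\|w^k\| .
\]
Take union bounds over at most $nq$ pairs $(j,k')$ and at most $n^2$ pairs
$(j,k)$. Except with probability $2e^{-u}$, all $j\notin S$ and all grouped
steps satisfy
\[
|B_j^\top w^{k'}|\le\sqrt{2(L+\log q)}\,\|w^{k'}\|,\qquad
|B_j^\top(w^k-w^{k'})|\le2\sqrt L\,\|w^k-w^{k'}\|.
\]
Adding these gives
\begin{equation}\label{eq:fine}
N_k^2\le2(1+3\zeta)^2(L+\log q)\qquad\text{if }\|v^k\|^2\le C_1m .
\end{equation}

\emph{Lower bounds for $M_k$.} The vector $B_S^\top w^k$ vanishes on $T_k$, and
its inner product with $\hat x_S$ is $\ip{w^k,\gamma}$. By Cauchy--Schwarz and
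\eqref{eq:tau},
\begin{equation}\label{eq:key}
\sqrt\ell\,M_k\ge\frac{\|B_S^\top w^k\|}{\|w^k\|}
\ge\frac{\ip{w^k,\gamma}}{\sigma\|w^k\|}.
\end{equation}
So Lemma \ref{lem:large} gives
\begin{equation}\label{eq:M}
M_k^2\ge(1-C\zeta)\frac{2m}{\pi\ell}\,\psi(\sigma)\qquad\text{if }\theta_k\ge t_0 .
\end{equation}
This also holds for $k=0$, since $\ip{\one,\gamma}^2/m=m\beta(\hat x)^2$.

Suppose that the second condition in \eqref{eq:claim} holds. Then
$\theta_k\ge\sigma\ge t_0$. If $\sigma\le1/3$, then \eqref{eq:M} gives
$M_k^2\ge4(1-C\zeta)(1+\eta)L>4L$, and \eqref{eq:crude} applies. If
$\sigma>1/3$, it gives
\[
M_k^2\ge2(1-C\zeta)\Bigl((1+\eta)L+\frac K{3\pi}\Bigr).
\]
This exceeds the bound in \eqref{eq:fine}, by the choice of $\zeta$ and $K$.

Finally, suppose that $K\ell L\le s$. Then $u\le s$, so
$s/m\le t_0\le2C_\zeta s/m$. If $\theta_k\ge t_0$, then
$\psi(\sigma)\ge\sigma/3\ge c\theta_k\ge cs/m$, and \eqref{eq:M} gives
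$\ell M_k^2\ge cs$. If $\theta_k<t_0$, there are two cases. When
$\ip{w^k,\gamma}>\frac{s^{3/2}}{256m}\|w^k\|$, the last term of \eqref{eq:key}
is at least $\sqrt s/(512C_\zeta)$. Otherwise its middle term is at least
$\sqrt s/8$, by Lemma \ref{lem:small}. In all cases
\[
M_k^2\ge cC_\zeta^{-2}s/\ell\ge cC_\zeta^{-2}KL>4L
\]
for $K$ large. Together with \eqref{eq:crude}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flat}]
For a flat signal, $\tau_\ell=\sqrt{\ell/s}$. Thus $\ell/\phi(\tau_\ell)\le s$,
and $1/\tau_\ell<\sqrt{KL}$ whenever $K\ell L>s$. So $\ell_*=0$ if
\[
m\ge(1+\eta)\pi sL+K^{3/2}(s+u)\sqrt L .
\]
For $a>\pi$, take $\eta$ small and $u=(\log n)^{1/4}$, and apply
Theorem \ref{th:main}.

Now let $a<\pi$. By passing to subsequences, we may assume that $s$ is bounded
or that $s\to\infty$. In the first case Theorem \ref{th:first}(ii) applies with
$\epsilon$ of order $\sqrt{\log n}$. So let $s\to\infty$. Fix a small
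$\epsilon>0$ and put $k_1=\lfloor\epsilon^2s\rfloor$. Let $\mathcal X$ be the
set of unit vectors in $\R^S$ with at most $k_1$ nonzero entries, so that
$|\ip{x,\hat x}|\le\epsilon$ on $\mathcal X$. We claim that the following hold
with probability tending to $1$.
\begin{itemize}
\item[(a)] On $\mathcal X$, $\beta(x)\le\sqrt{2/\pi}\,\epsilon+\epsilon^2$ and
$|F_2(x)-\frac12|\le C\epsilon$.
\item[(b)] At every step of the restricted run,
$\max_{j\notin S}|B_j^\top w^k|\ge H$, where $H=\sqrt{2(1-\epsilon)m\log n}$.
\item[(c)] For all $j\in S$ we have $\|B_j\|^2\le2m$. Moreover, for all
$x\in\mathcal X$ with $x_j=0$,
\[
\sum_iB_{ij}^2\,1\{(Bx)_i\le\epsilon|B_{ij}|\}\le(\tfrac12+C\epsilon)m .
\]
\end{itemize}
Assume (a)--(c), and suppose that STrMP chooses only correct indices. By (a), the
residual is nonzero for all $k\le k_1$. Writing $J_k=J(p^k)=\|v^k\|^2$, we get
\begin{equation}\label{eq:Jup}
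J_{k_1}=m\,\frac{\beta(x^{k_1})^2}{F_2(x^{k_1})}
\le(1+C\epsilon)\frac4\pi\epsilon^2m .
\end{equation}
By (b), the index $j$ chosen at step $k<k_1$ has $|B_j^\top w^k|\ge H$. The
function $f(z)=\min\{z,0\}^2$ satisfies
$f(z+h)\le f(z)+f'(z)h+h^21\{z\le|h|\}$. Evaluating $J$ at $p^k\pm te_j$, with
the sign of $B_j^\top w^k$, therefore gives for $t>0$
\begin{equation}\label{eq:gain}
J_{k+1}-J_k\ge2tH-t^2\sum_iB_{ij}^2\,1\{(Bp^k)_i\le t|B_{ij}|\}.
\end{equation}
First take $t=H/(2m)$ and use $\|B_j\|^2\le2m$. This shows that
$J_k\ge kH^2/(2m)$. By (a), $J_k=\|r(p^k)\|^2\le m\|p^k\|^2$, so
$\|p^k\|\ge\sqrt{k/2}\,H/m$. Next take $t=2H/m$. For $k\ge8/\epsilon^2$ we have
$t\le\epsilon\|p^k\|$, so (c) applies to $p^k/\|p^k\|$, and \eqref{eq:gain}
gives
\[
J_{k+1}-J_k\ge(2-C\epsilon)H^2/m\ge4(1-C\epsilon)\log n .
\]
Summing over $8/\epsilon^2\le k<k_1$ yields
$J_{k_1}\ge4(1-C\epsilon)\epsilon^2s\log n$ for large $s$. With \eqref{eq:Jup}
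this forces $m\ge(1-C\epsilon)\pi s\log n$, which is false for small $\epsilon$
and large $n$.

We now verify (a)--(c), using $m/s\to\infty$. Statement (a) is
Lemma \ref{lem:conc} with $U=S$, $\zeta=\epsilon^2$ and $u=s$. For (b),
condition on $B_S$ and use $\|w^k\|\ge\sqrt m$. For large $n$, each $j\notin S$
reaches $H$ at a given step with probability at least $n^{-1+\epsilon/2}$,
independently over $j$. So (b) fails with probability at most
$s\exp(-n^{\epsilon/2}/2)\to0$. The first part of (c) fails with probability at
most $2s/m$, by Chebyshev's inequality.

For the second part of (c), let $g$ be a row of $A$. Put $z=\sign\ip{g,\hat x}$
and $z'=\sign(\ip{g,\hat x}-g_j\hat x_j)$. The event
$\{z\ip{g,x}\le\epsilon|g_j|\}$ lies in
\[
\{z'\ip{g,x}<0\}\cup\{|\ip{g,x}|\le\epsilon|g_j|\}\cup\{z\ne z'\}.
\]
The first event is independent of $g_j$ and has probability
$\frac12+O(\epsilon)$. Given $g_j$, the second has probability at most
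$\epsilon|g_j|$. The third has probability $O(s^{-1/2})$. Hence each summand in
(c) has mean at most $\frac12+C\epsilon+o(1)$. Let $V_j$ be the supremum over $x$
of the absolute difference between the average of the summands and its mean. For
fixed $j$, the indicators are those of half-spaces in $s+1$ variables. By
Sauer's lemma they form at most $(em/(s+1))^{s+1}$ patterns on the $m$ rows.
Symmetrization and the maximal inequality for Rademacher sums then give
$\E V_j\le C\sqrt{(s/m)\log(em/s)}\to0$. The Efron--Stein inequality gives
$\operatorname{Var}V_j\le C/m$ (see \cite{BLM} for these tools). Therefore
$\PP\{\max_{j\in S}V_j>\epsilon\}\le Cs/(\epsilon^2m)\to0$.
\end{proof}

The remaining proofs use polar coordinates. Let $x\ne0$ make the angle $\theta$
with $\hat x$, and let $g$ be a standard Gaussian vector. Let $\xi$ be the length
of the projection of $g$ onto a plane containing $x$ and $\hat x$. The event
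\[
E_x=\{\ip{g,x}\ip{g,\hat x}<0\}
\]
depends only on the direction of this projection. So $\PP(E_x)=\theta/\pi$, and
$E_x$ is independent of $\xi$ and of the component of $g$ orthogonal to the
plane.

\begin{proof}[Proof of Theorem \ref{th:support}]
(i) By Remark \ref{rem:gamma}, $\theta^\sharp\le C(s+u)/m$ with probability at
least $1-Ce^{-u}$. Condition on such an $x^\sharp$. For a unit vector $x$ we have
$\E[g\sign\ip{g,x}]=\sqrt{2/\pi}\,x$, so $\E\tilde x=\hat x$. The $j$th
coordinate of $\tilde x-x^\sharp$ is an average of $m$ independent copies of
\[
X=\sqrt{\pi/2}\;g_j\bigl(\sign\ip{g,\hat x}-\sign\ip{g,x^\sharp}\bigr).
\]
This variable vanishes almost surely outside $E_{x^\sharp}$. Also
$|g_j|\le\xi+|g_j^\perp|$, where $g^\perp$ is the component orthogonal to the
plane. Hence $\E|X|^p\le p!\,C^p\theta^\sharp$. By \eqref{eq:bern} with $t=L$
and a union bound over $j$,
\[
\|\tilde x-\hat x\|_\infty\le
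C\Bigl(\sqrt{\frac{\theta^\sharp L}m}+\frac Lm\Bigr)\le C\,\frac{\sqrt{sL}+L}m
\]
except with probability $2e^{-u}$. Since $\Gamma\ge1/\tau_1=1/x_{\min}$, the
hypothesis makes this smaller than $x_{\min}/2$, and (i) follows.

(ii) Fix $\ell\in[s]$ and put $\tau=\tau_\ell$. Keep the $s-\ell$ largest entries
of $\hat x$ on their index set $T$. Place the other $\ell$ nonzero entries, in a
fixed order, on a uniformly random $\ell$-subset $V$ of $[n]\setminus T$. The
number of choices is $M=\binom{n-s+\ell}\ell\ge(n/s)^\ell\ge16$. Write $I$ for
mutual information and $\mathcal H$ for entropy. Fano's inequality gives
\[
I(V;y\mid A)\ge\tfrac12\log M-\log2\ge\tfrac14\,\ell\log(n/s).
\]
Put $b=A_T\hat x_T$. Then $b_i\sim N(0,1-\tau^2)$ and
$y_i=\sign(b_i+\tau Z_i)$, where $Z_i$ is standard normal and independent of
$b_i$. Let $h_2$ be the binary entropy and $\Phi$ the normal distribution
function. For $\tau\le1/2$ the density of $b_i$ is at most $1$, so
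\[
\mathcal H(y_i\mid b_i)=\E\,h_2(\Phi(b_i/\tau))
\le\tau\int_\R h_2(\Phi(t))\,dt\le C\tau .
\]
For $\tau>1/2$, use $\mathcal H(y_i\mid b_i)\le\log2\le2\tau$. Hence
$I(V;y\mid A)\le\sum_i\mathcal H(y_i\mid b_i)\le Cm\tau$. Comparing the two
bounds and maximizing over $\ell$ proves (ii).
\end{proof}

\section{Proofs of Lemmas 1--4}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The case $k=0$ is trivial, with $p^0=0$. Let $k\ge1$. The minimum in the update
is attained, since it is the squared distance between two polyhedra. Put
$r=r(x^k)\ne0$. The gradient of $\frac12\|r(x)\|^2$ is $-B^\top r(x)$, so there
is a multiplier $\lambda$ with
\[
B_{T_k}^\top(r+\lambda\one)=0 .
\]
Taking the inner product with $x^k$ gives $\lambda=\|r\|^2/c_0>0$. Thus
$r+\lambda\one=\lambda w^k$, and $B_{T_k}^\top w^k=0$. The proxy of \cite{LGX}
has $j$th entry
\[
-\Bigl(B_j-\frac{\one^\top B_j}{\one^\top B_{j_0}}B_{j_0}\Bigr)^{\!\top}r .
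\]
Since $B_{j_0}^\top r=-\lambda\one^\top B_{j_0}$, this equals
$-\lambda B_j^\top w^k$, which proves (a).

Put $p^k=x^k/\lambda$. Then $r(p^k)=v^k$ and
$\one^\top Bp^k=c_0/\lambda=\|v^k\|^2$. The function $J$ is concave, and its
gradient $2B^\top w^k$ at $p^k$ vanishes on $T_k$. This proves (b). For $v$ as in
(c), we use $v\ge0$ and $v^k\ge-Bp^k$ to get
\[
\ip{v,v^k}\ge-\ip{v,Bp^k}=\ip{\one,Bp^k}=\|v^k\|^2 .
\]
Expanding $\|v-v^k\|^2$ proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
By \eqref{eq:dec} and Gaussian concentration,
\[
\bigl\|B_U^\top\one/m-\sqrt{2/\pi}\,\hat x_U\bigr\|\le C\sqrt{(|U|+u)/m}
\]
except with probability $e^{-u}/2$. Since $t_0\le1$, this gives the bound on
$\beta$ when $C_\zeta$ is large.

For a unit vector $x$, the event $E_x$ corresponds to two arcs of length
$\theta$. On each arc, $r_i(x)=\xi\sin\alpha$ and
$\gamma_i=\xi\sin(\theta-\alpha)$ with $0<\alpha<\theta$. Integrating with
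$\E\xi=\sqrt{\pi/2}$ and $\E\xi^2=2$ shows that the expressions subtracted from
$F_0,F_1,F_2$ in the lemma are their means.

Fix $h\in\{t_0,2t_0,4t_0,\dots\}$. For $z\in\R^U$ with $\|z\|\le4$, put
$x=\hat x+hz$. Let $f(z)$ be one of $h^{-2}F_0(x)$, $h^{-3}F_1(x)$ and
$h^{-3}F_2(x)$. The function $f$ is nonnegative and convex. It equals
$(mh)^{-1}\sum_iX_i$, where $X_i$ is $r_i/h$, $r_i\gamma_i/h^2$ or $r_i^2/h^2$.
We have $\PP(E_x)\le\|x-\hat x\|\le4h$. Outside $E_x$ we have $r_i=0$, and on
$E_x$,
\[
r_i+\gamma_i=|\ip{g,x-\hat x}|\le4h\xi ,
\]
where $g$ is the $i$th row of $A$. Hence $\E X_i^p\le p!\,C^ph$. It follows that
$\E f(z)\le C$. For $0<\nu\le1$, \eqref{eq:bern} gives
\[
\PP\{|f(z)-\E f(z)|>\nu\}\le2\exp(-c\nu^2mh).
\]

Take a $\nu$-net of the ball of radius $4$ with at most $(9/\nu)^{|U|}$ points,
and suppose that $|f-\E f|\le\nu$ on the net. The convex hull of the net contains
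the ball of radius $3$, so $0\le f\le C$ on that ball. By convexity, $f$ and
$\E f$ are $C$-Lipschitz on the ball of radius $2$. Hence $|f-\E f|\le C\nu$ on
the unit ball. This holds for all three functions and all $h$, except with
probability at most
\[
6(9/\nu)^{|U|}\sum_{i\ge0}\exp(-c\nu^2m2^it_0)\le e^{-u}/2 ,
\]
where we take $\nu=c\zeta$ and $C_\zeta$ large. Given a unit vector $x\in\R^U$,
choose $h$ with $t\le h<2t$. Then $\|x-\hat x\|\le\theta\le h$, and the three
bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
From $\beta(x)>0$ we get $\theta\le\pi/2+C\zeta\le2\pi/3$. Let $\theta\ge t_0$
and write $D=D(\theta)$. Lemma \ref{lem:conc} gives
$F_2=(1+O(\zeta))D/\pi\ge c\theta^3$, and so
$\|v\|^2=m\beta^2/F_2\le Cm/\theta^3$. Expanding $w=\one+v$ gives
\[
\frac{\ip{w,\gamma}^2}{\|w\|^2}=\frac{mP^2}{F_2Q},\qquad
P=\beta(\hat x)F_2+\beta F_1,\qquad Q=F_2+2\beta F_0+\beta^2,
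\]
where omitted arguments are $x$. Substituting the estimates of
Lemma \ref{lem:conc}, we find
\[
P=\sqrt{\frac2\pi}\,\frac{\theta\sin^2\theta}\pi+O(\zeta\theta^3),\qquad
Q=\frac{D+2\cos\theta}\pi+O(\zeta).
\]
Here $\theta\sin^2\theta\ge c\theta^3$. The function $D+2\cos\theta$ has
derivative $2\sin^2\theta-2\sin\theta\le0$, so it lies in $[\pi-2,2]$. Both
errors are therefore relative errors $O(\zeta)$, and
\[
\frac{\ip{w,\gamma}^2}{\|w\|^2\sin^2\theta}\ge(1-C\zeta)\frac{2m}\pi\,\Psi(\theta),
\qquad
\Psi(\theta)=\frac{\theta^2\sin^2\theta}{D(D+2\cos\theta)} .
\]

Let $\theta<\pi/2$, and write $\sigma=\sin\theta$ and $\kappa=\cos\theta$. Using
$\theta\kappa\le\sigma$,
\begin{align*}
D(D+2\kappa)-\theta^2&=2\theta\kappa(1-\sigma)-\sigma\kappa^2(2-\sigma)\\
&\le\sigma(1-\sigma)\bigl(2-(1+\sigma)(2-\sigma)\bigr)
=-\sigma^2(1-\sigma)^2\le0 .
\end{align*}
So $\Psi(\theta)\ge\sigma^2$. If $\sigma\le1/3$, then $D\le\frac23\theta^3$ and
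$D+2\kappa\le2$ give
\[
\Psi(\theta)\ge\frac{3\sigma^2}{4\theta}\ge\frac34\sigma\kappa\ge\frac23\sigma .
\]
Thus $\Psi(\theta)\ge\psi(\sin\theta)$ for $\theta<\pi/2$. Finally, $\Psi$ is
smooth near $\pi/2$ and $\Psi(\pi/2)=1$. So
$\Psi(\theta)\ge1-C\zeta\ge(1-C\zeta)\psi(\sin\theta)$ for
$\pi/2\le\theta\le\pi/2+C\zeta$.
\end{proof}

For the last lemma we use Gordon's theorem \cite{Gor} (see also
\cite[Theorem 9.21]{FoR}). Let $\Xi$ be a standard Gaussian $d\times m$ matrix
and let $W$ be a nonempty subset of the unit sphere of $\R^m$. Put
$\omega(W)=\E\sup_{w\in W}\ip{w,Z}$ with $Z\sim N(0,I_m)$. Then, for $t>0$,
\begin{equation}\label{eq:gordon}
\PP\Bigl\{\inf_{w\in W}\|\Xi w\|\le\sqrt{d-1}-\omega(W)-t\Bigr\}\le e^{-t^2/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Put $b=64m/s$ and $\Sigma=\sum_i\exp(-b^2\gamma_i^2/2)$. The summands are
independent, lie in $[0,1]$, and have mean $(1+b^2)^{-1/2}\le1/b$. Hence
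\[
\PP\{\Sigma>s/16\}\le e^{-s/16}\,\E e^\Sigma
\le\exp\Bigl(\frac{(e-1)s}{64}-\frac s{16}\Bigr)\le e^{-s/32}.
\]
Condition on a vector $\gamma$ with $\Sigma\le s/16$. Let $W$ be the set of unit
vectors $w\ge0$ with $\ip{w,\gamma}\le s^{3/2}/(256m)$. We may assume that $W$ is
nonempty. For $w\in W$,
\[
\ip{w,Z}=\ip{w,Z-b\gamma}+b\ip{w,\gamma}\le\|\max\{Z-b\gamma,0\}\|+\sqrt s/4 .
\]
Since $\E\max\{Z_i-t,0\}^2\le e^{-t^2/2}$ for $t\ge0$, we get
$\omega(W)\le\sqrt\Sigma+\sqrt s/4\le\sqrt s/2$. Project $B_S^\top w$ onto the
orthogonal complement of $\hat x$ in $\R^S$. By \eqref{eq:dec}, this gives
$\|B_S^\top w\|\ge\|\Xi w\|$, where $\Xi$ is a standard Gaussian
$(s-1)\times m$ matrix independent of $\gamma$. For $s\ge5$ we have
$\sqrt{s-2}\ge\frac34\sqrt s$, so \eqref{eq:gordon} with $t=\sqrt s/8$ completes
the proof.
\end{proof}

\end{document}
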